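\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{recipe}{Recipe}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\newcommand{\qhat}{\hat q}
\newcommand{\Cset}{\mathcal{C}}

\title{Exact and Optimal Conformal Prediction\\ Under Unknown Label Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We calibrate prediction sets for a clean label that is never observed, without a model of the label noise. The clean label is the annotators' consensus, such as their plurality vote, mean or median, and the noise may vary from item to item. Our procedure spends a budget of $N$ noisy annotations adaptively. It covers the clean label with probability at least $1-\alpha$ for every distribution, score and $N$. In classification its coverage error is at most a constant times $\E\min\{1,1/(\sqrt N D)\}$, where $D$ is the gap between the probabilities of an item's two likeliest annotations. We prove that this is the minimax rate for every distribution of $D$, although the procedure does not know that distribution. Noisy annotations therefore match clean labels, up to a constant factor, if and only if $\E[1/D]<\infty$. In the absence of ties, a sequential version has coverage exactly $1-\alpha$. By contrast, no method that requests a bounded number of annotations per item is consistent. The guarantees extend to monotone losses.
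\end{abstract}

\section{Introduction}

Many labels that serve as ground truth are the consensus of a large pool of annotators. The class of an image is the answer most people would give, and its aesthetic quality is the average of their ratings. What we can collect are individual answers. These are nearly unanimous on some items and close to a coin flip on others, and we rarely know in advance which items are which.

Conformal prediction \citep{vovk} applied to such answers covers another noisy answer. \citet{einbinder} asked when it also covers the clean label. They proved that it does for dispersive noise, under conditions on the data or the predictor, and found that the sets are then conservative. They left open how to control the clean risk exactly with minimal information about the noise. Later corrections rely on a noise model that is known or estimated from clean data, typically one confusion matrix shared by all items \citep{sesia,clarkson,bortolotti}.

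We show that no noise model and no clean data are needed if an item can be annotated again, and we determine how many annotations this takes. The clean label only has to be the annotators' consensus, as it is in both motivating examples of \citet{einbinder}. We give one procedure that is valid for every distribution and every budget $N$ (Theorem~\ref{thm:main}), and a sequential version whose coverage equals $1-\alpha$ (Theorem~\ref{thm:exact}). In classification, let $D$ be the difference between the two largest annotation probabilities of a random item. For every distribution of $D$ we prove that
\begin{equation}\label{eq:headline}
\text{minimax coverage error}\;\asymp\;\E\min\Big\{1,\frac{1}{\sqrt N\,D}\Big\},
\end{equation}
with constants depending only on $\alpha$ (Corollary~\ref{cor:minimax}). Recovering the label of one item takes about $D^{-2}$ annotations. Calibration is governed by $D^{-1}$, so it can attain the clean-label rate $N^{-1/2}$ even when the expected cost of cleaning one label is infinite. Repeated annotation is necessary: with a bounded number of annotations per item, the error cannot tend to zero (Proposition~\ref{prop:fixed}).

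\section{Conformal Prediction Under Unknown Label Noise}

\subsection{Problem Setup}

An \emph{item} is a pair $(X,\nu)$, where $X$ is an observed feature vector and $\nu$ is the unobserved distribution of an annotator's answer. Items are i.i.d.\ from an unknown law $P$. A procedure may draw items and adaptively request \emph{annotations}, which are independent draws from the chosen item's $\nu$. Its cost is the number of annotations.

The clean label is $Y=y(\theta)$, where $y$ is a known function and $\theta=\theta(\nu)$ lies in a metric space $(\Theta,d)$. It need not be a function of $X$. We require an estimator $\hat\theta_m\in\Theta$, computed from $m$ annotations, such that
\begin{equation}\label{eq:conc}
\P\big(d(\hat\theta_m,\theta)\ge u\mid X,\nu\big)\le 2e^{-mu^2/2}\qquad\text{for all } u>0.
\end{equation}
The empirical estimator satisfies \eqref{eq:conc} in each case below, by Hoeffding's inequality or the Dvoretzky--Kiefer--Wolfowitz inequality \citep{massart}.
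\begin{itemize}
\item \texttt{Plurality}: $\theta=\nu$ on a countable label set, $d$ is the supremum distance, and $Y$ is the likeliest label. This includes random flips and all item-dependent confusions that leave the true class the likeliest answer.
\item \texttt{Mean}: $\theta=Y$ is the mean of $\nu$ and $d$ is the usual distance. Here the answers are scaled to be $1$-sub-Gaussian, as ratings in $[-1,1]$ are.
\item \texttt{Median}: $\theta$ is the distribution function of $\nu$, $d$ is the supremum distance, and $Y$ is the smallest median. No tail condition is needed.
\item \texttt{Coordinatewise majority}: answers lie in $\{0,1\}^K$, $\theta$ is their mean, $d$ is the supremum distance divided by $\sqrt{1+\log K}$, and $Y$ rounds $\theta$.
\end{itemize}

Fix a real-valued score $s(x,y)$, and write $s(x,\theta)=s(x,y(\theta))$ and $S=s(X,Y)$. For $t\in[-\infty,\infty]$ define
\[
\Cset_t(x)=\{y:s(x,y)\le t\},\qquad R(t)=\P(Y\notin\Cset_t(X))=\P(S>t).
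\]
A procedure outputs a threshold $\qhat$. Its marginal coverage on a new item is $1-\E R(\qhat)$, and we call $|R(\qhat)-\alpha|$ its \emph{coverage error}. We control both, because a random choice between the empty set and the full set already has exact marginal coverage. With $N$ clean labels the coverage error is of order $N^{-1/2}$.

The \emph{margin} of an item at $t$ is the distance by which $\theta$ must move to change whether the item is covered:
\[
\Delta_t=1\wedge\inf\big\{d(\theta,\theta'):\ind{s(X,\theta')>t}\ne\ind{S>t}\big\}.
\]
The \emph{difficulty profile} of the problem is
\[
\rho(h)=\sup_t\,\E\Big[1\wedge\frac h{\Delta_t}\Big],\qquad h>0.
\]
It is nondecreasing, $\rho(h)\ge 1\wedge h$, and $\rho(ch)\le c\rho(h)$ for $c\ge1$. Our procedures do not use it.

We take $S$ to have no atoms, so that $R$ is continuous. The user can ensure this by adding an arbitrarily small independent continuous variable $\zeta$ to the score and regarding it as part of $X$. This replaces $\Delta_t$ by $\Delta_{t-\zeta}$, so it does not increase $\rho$. Infima and suprema over $\Theta$ are assumed measurable.

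The procedure maintains an interval $I=[a,b]$ of candidate thresholds. Its basic step annotates an item until the remaining uncertainty is irrelevant to $I$ or a depth limit is reached.

\begin{recipe}[Reading an item at depth $\ell\ge 0$, given $I$]\label{rec:read}
For $k=0,\dots,\ell$, estimate $\theta$ by $\hat\theta^{(k)}$ from $4^k$ fresh annotations. Let $B_k$ be the closed ball around $\hat\theta^{(k)}$ of radius $r_k=3(\ell-k+1)2^{-k}$, and define the interval of undecided thresholds
\[
J_k=\{t\in I: s(X,\theta')\le t<s(X,\theta'')\text{ for some }\theta',\theta''\in B_k\}.
\]
Stop as soon as $J_k=\emptyset$ or $k=\ell$. Return $\hat S_\ell=s(X,\hat\theta^{(k)})$ and $J=J_k$.
\end{recipe}

The next step estimates $R$ on $I$ with the adaptive multilevel method of \citet{giles}. That estimate can be badly biased if many items are undecided at the same threshold, so we first test for this. The integers $K_1,K_2,K_3$ are universal constants, fixed in Lemma~\ref{lem:attempt}.

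\begin{recipe}[One attempt, given $I$, a depth $L$ and a width $w\in\{1,\frac12,\frac14,\dots\}$]\label{rec:attempt}\leavevmode
\begin{enumerate}
\item Draw $K_1/w$ items. Independently read each at depth $\ell\in\{0,\dots,L\}$ with probability $2^{\ell-L-1}$. With the remaining probability, skip it and set $J=\emptyset$. \emph{Fail} if two of the intervals $J$ intersect.
\item For $\ell=0,\dots,L$, draw $n_\ell=K_22^{L-\ell}/w$ new items and read each at depths $\ell$ and $\ell-1$. Return
\[
\hat R(t)=\sum_{\ell=0}^L\frac1{n_\ell}\sum_{i=1}^{n_\ell}\Big(\ind{\hat S_\ell^{(\ell,i)}>t}-\ind{\hat S_{\ell-1}^{(\ell,i)}>t}\Big),\qquad t\in I.
\]
For $\ell=0$ the second reading and its indicator are omitted.
\end{enumerate}
Stop and \emph{fail} whenever the attempt would exceed $K_34^L$ annotations.
\end{recipe}

\begin{recipe}[Conformal prediction with $N$ annotations, given $0<\delta\le\alpha<1$]\label{rec:main}\leavevmode
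\begin{enumerate}
\item Put $L_0=\lceil\log_2K_1\rceil$. Let $L_1\ge L_0$ be the largest integer such that
\[
\sum_{L=L_0}^{L_1}M_LK_34^L\le N,\quad\text{where}\quad \delta_L=\frac{\delta\,4^{L-L_1}}{24},\quad M_L=\lceil32\log(1/\delta_L)\rceil.
\]
Start from $I=[a,b]=[-\infty,\infty]$ and $w=1$. If no such $L_1$ exists, skip step 2.
\item In round $L=L_0,\dots,L_1$, run $M_L$ independent attempts with $(I,L,w)$. If more than half fail, change nothing. Otherwise let $\bar R$ be the pointwise median of the returned estimates and \emph{update} as follows.
\begin{itemize}
\item Halve $w$.
\item If $\alpha+w<1$, replace $a$ by a minimizer of $|\bar R-(\alpha+w)|$ over $I$.
\item If $\alpha-w>0$, replace $b$ by a minimizer of $|\bar R-(\alpha-w)|$ over $I$.
\item Swap $a$ and $b$ if $a>b$, and set $I=[a,b]$.
\end{itemize}
\item Return the threshold $\qhat=b$ and the width $W=w$.
\end{enumerate}
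\end{recipe}
The minimizers exist because $\bar R$ takes finitely many values.

\subsection{Theoretical Analysis}

\subsubsection{General Analysis}

\begin{theorem}\label{thm:main}
There is a universal constant $C\ge1$ with the following property. Let $0<\delta\le\alpha<1$, $N\ge1$ and $h=\sqrt{\log(e/\delta)/N}$. Recipe~\ref{rec:main} uses at most $N$ annotations, and for every $P$ and every score:
\begin{enumerate}
\item[(a)] $\P\big(Y_{\rm test}\in\Cset_{\qhat}(X_{\rm test})\big)\ge1-\alpha$;
\item[(b)] with probability at least $1-\delta$, we have $0\le\alpha-R(\qhat)\le\frac32W\le C\rho(h)$;
\item[(c)] $\E|R(\qhat)-\alpha|\le C\rho(h)$.
\end{enumerate}
\end{theorem}

Part (a) is the usual conformal guarantee, stated for the clean label. It holds however poor the predictor is and however divided the annotators are. By part (b), the output is the set that an oracle knowing $P$ would use at a level between $\alpha-C\rho(h)$ and $\alpha$. The observed width $W$ certifies how conservative it can be. Searching for the threshold, adapting to $\rho$ and securing marginal validity cost no logarithmic factor in $N$.

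If the budget may be random, the inequality in (a) can be made an equality.

\begin{theorem}[Exact coverage]\label{thm:exact}
Let $0<\varepsilon\le(\alpha\wedge(1-\alpha))/8$. There is a procedure, not depending on $P$, that stops almost surely and satisfies
\[
\P\big(Y_{\rm test}\in\Cset_{\qhat}(X_{\rm test})\big)=1-\alpha
\]
whenever $\rho(h)\to0$ as $h\to0$. Let $N_\varepsilon$ be the smallest integer $N\ge1$ with $C\rho(N^{-1/2})\le\varepsilon$. With probability at least $1-9\varepsilon/\alpha$, the coverage error is at most $3\varepsilon$ and the cost is at most a universal constant times $N_\varepsilon\log(\varepsilon^{-1}\log N_\varepsilon)$.
\end{theorem}

The procedure calibrates slightly liberally and compensates by returning the full label set with a small probability. That probability depends on the unknown clean risk, but a coin with exactly this bias can be built from noisy annotations. We do not bound the cost on the exceptional event. All proofs are in Appendix~\ref{app}.

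\subsubsection{Regression}

The absolute residual and the conformalized quantile regression score \citep{romano} are $1$-Lipschitz in the label, so the next result applies to both.

\begin{cor}\label{cor:reg}
Suppose that $s(x,\cdot)$ is $1$-Lipschitz in the label and that $S$ has a density bounded by $B$. For the \texttt{mean} consensus and $h\le1$,
\[
\rho(h)\le h+2Bh\log(1/h).
\]
For the \texttt{median} consensus the same bound holds with an extra factor $1/c$, provided that $\theta(Y+v)\ge\frac12+cv$ and $\theta(Y-v)\le\frac12-cv$ for all $v\in(0,1]$, almost surely. In both cases Theorem~\ref{thm:exact} applies, and Recipe~\ref{rec:main} with $\delta=\alpha$ has expected coverage error $O(N^{-1/2}\log N)$.
\end{cor}

For means, this is the rate that \citet{giles} obtain at one fixed threshold. Here the conditions are needed only for accuracy. Coverage holds even if they fail.

\subsubsection{Classification}

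For the \texttt{plurality} consensus, let $D$ be the difference between the two largest entries of $\nu$. A perturbation smaller than $D/2$ does not change the likeliest label, so $\Delta_t\ge D/2$. If $D$ has law $G$, then
\begin{equation}\label{eq:rhoG}
\rho(h)\le2\rho_G(h),\qquad \rho_G(h):=\E[1\wedge h/D],
\end{equation}
for every score and any number of classes. In particular, Theorem~\ref{thm:exact} applies whenever the plurality label is almost surely unique. The next theorem gives a matching lower bound for each $G$.

\begin{theorem}\label{thm:lower}
Let $\beta=\alpha\wedge(1-\alpha)$. There is a score for binary classification with the following property. For every law $G$ on $(0,1]$, every $h>0$ and every procedure that uses at most $N$ annotations, there is a $P$ with $D\sim G$ such that
\[
\P\Big(|R(\qhat)-\alpha|>\frac\beta8\rho_G(h)\Big)\ge\frac14e^{-Nh^2}.
\]
\end{theorem}

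\begin{cor}[Minimax rate]\label{cor:minimax}
For every law $G$ on $(0,1]$ and every $N\ge 1$,
\[
\frac{\beta}{32e}\,\rho_G(N^{-1/2})\le\inf\,\sup\,\E|R(\qhat)-\alpha|\le2C\sqrt{\log(e/\alpha)}\;\rho_G(N^{-1/2}).
\]
The infimum is over procedures with budget $N$, which may know $G$ and the score. The supremum is over classification problems with $D\sim G$. Recipe~\ref{rec:main} with $\delta=\alpha$ attains the upper bound for all $G$ at once.
\end{cor}

This proves \eqref{eq:headline}. Since $\sqrt N\rho_G(N^{-1/2})$ increases to $\E[1/D]$, the clean-label rate is attainable exactly when $\E[1/D]$ is finite. Taking $Nh^2=\log(1/(8\delta))$ in Theorem~\ref{thm:lower} shows that the dependence on $\delta$ in Theorem~\ref{thm:main}(b) is also optimal for $\delta\le1/16$. Table~\ref{tab} lists some cases.

\begin{table}[ht]
\centering
\caption{Minimax coverage error in classification with $N$ annotations}\label{tab}
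\begin{tabular}{|l|c|}\hline
Noise & Order of the error\\\hline
Label redrawn uniformly with probability $\epsilon<1$ & $1\wedge\big((1-\epsilon)\sqrt N\big)^{-1}$\\
$\P(D\le u)\asymp u^\kappa$ with $\kappa>1$ & $N^{-1/2}$\\
$\P(D\le u)\asymp u$ & $N^{-1/2}\log N$\\
$\P(D\le u)\asymp u^\kappa$ with $0<\kappa<1$ & $N^{-\kappa/2}$\\\hline
\end{tabular}
\end{table}

\subsection{Disclaimer: Fixed Annotation Designs}

Our procedures choose which items to annotate again, so they do not apply to a finished data set with one label per item. This requirement cannot be removed.

\begin{prop}\label{prop:fixed}
Consider the score of Theorem~\ref{thm:lower}.
\begin{enumerate}
\item[(a)] Let $G$ have infinite support and let $m\ge 1$. There is $c(G,m)>0$ such that every procedure requesting at most $m$ annotations per item, on any number of items, has coverage error above $\beta c(G,m)$ with probability at least $1/2$ for some $P$ with $D\sim G$.
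\item[(b)] Let $G$ be uniform. Every procedure that allocates its $N$ annotations before seeing any of them has coverage error above $\beta N^{-1/3}/8$ with probability at least $1/6$ for some $P$ with $D\sim G$.
\end{enumerate}
\end{prop}

\section{Risk Control Under Unknown Label Noise}

\subsection{Problem Setup}

Following \citet{bates} and \citet{angelopoulos}, consider sets indexed by $\lambda\in\mathbb R$ and a loss $\mathcal L_\lambda(x,y)\in[0,1]$, such as the false negative proportion. We assume that the loss is nonincreasing and right-continuous in $\lambda$, with limits $1$ at $-\infty$ and $0$ at $\infty$, and that the clean risk $\E\mathcal L_\lambda(X,Y)$ is continuous. The sensitivity of the loss is
\[
\omega(v)=\sup_\lambda\E\sup\big\{\mathcal L_\lambda(X,y(\theta'))-\mathcal L_\lambda(X,y(\theta'')):d(\theta,\theta')<v,\ d(\theta,\theta'')<v\big\}.
\]

\subsection{Theoretical Analysis}

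We use a standard reduction to miscoverage. Append an independent $U\sim\mathrm{Unif}(0,1)$ to $X$, and take the score $\inf\{\lambda:\mathcal L_\lambda(X,y)\le U\}$.

\begin{cor}\label{cor:risk}
For this score, $R(\lambda)=\E\mathcal L_\lambda(X,Y)$ and
\[
\rho(h)\le h+h\int_h^1\frac{\omega(v)}{v^2}\,dv\qquad\text{for }h\le1.
\]
Recipe~\ref{rec:main} therefore gives $\E\mathcal L_{\qhat}(X_{\rm test},Y_{\rm test})\le\alpha$, with the accuracy stated in Theorem~\ref{thm:main}. If $\omega(v)\to0$ as $v\to0$, the procedure of Theorem~\ref{thm:exact} gives $\E\mathcal L_{\qhat}(X_{\rm test},Y_{\rm test})=\alpha$.
\end{cor}

For a loss that averages over pixels, $\omega(v)$ is at most the expected fraction of pixels whose loss can change under a perturbation of size $v$. A few ambiguous pixels thus do not make a whole image difficult.

\section{Discussion}

\subsection{Related Work}

\citet{einbinder} study the unmodified conformal algorithm with one noisy label per item. \citet{sesia}, \citet{clarkson}, \citet{bortolotti} and \citet{penso} correct its level in classification using a model of the label transitions. \citet{zheng} cover latent variables using a specified forward model. \citet{stutz} use several annotations per item, but aim to cover a label drawn from the aggregated opinions. To our knowledge, no earlier method combines finite-sample clean coverage with vanishing coverage error under unknown item-dependent noise.

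The closest techniques come from nested simulation. \citet{broadie} introduced adaptive inner sampling. \citet{giles} combined it with multilevel Monte Carlo to estimate the probability that a conditional mean exceeds a fixed threshold, at cost $\varepsilon^{-2}\log^2(1/\varepsilon)$ when the margin has a bounded density near zero. Recipe~\ref{rec:read} and step 2 of Recipe~\ref{rec:attempt} adapt their idea. \citet{crepey} estimate a quantile at cost $\varepsilon^{-2}\log^{5/2}(1/\varepsilon)$ under smoothness assumptions. \citet{wang} obtain order $\varepsilon^{-5/2}$ for Gaussian noise, in a class constrained only near the quantile. \citet{lee} find the optimal cost of estimating the fraction of positively biased coins when every bias exceeds a common gap. Their bound is also sharp in that fraction, whereas our constants are not sharp in $\alpha$. \citet{khetan} study adaptive budgets for recovering individual labels.

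What we add is the optimal rate for an arbitrary difficulty distribution, a procedure that attains it without knowing that distribution, and finite-sample and exact coverage. The intersection test in Recipe~\ref{rec:attempt} takes the place of a margin assumption. Theorem~\ref{thm:exact} uses the Bernoulli factory of \citet{keane}. Amplification by medians, two-point testing and moment matching are standard tools.

\subsection{Future Research Directions}

This paper contains no experiments, and its constants are large, so a practical version remains to be designed. Other open problems are the sharp dependence on $\alpha$ and an online version for drifting data. Our lower bounds concern thresholds of a given score. It would also be useful to know the annotation cost of learning the score and calibrating it together.

\appendix
\section{Mathematical Proofs}\label{app}

We write $\lesssim$ for an inequality up to a universal constant. In Lemmas~\ref{lem:read} and~\ref{lem:attempt} this constant does not depend on $K_1,K_2,K_3$ or $c_0$.

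\subsection{General Analysis}

\subsubsection{Reading One Item}

For nonempty $A\subseteq I$ let $\Delta_A=\inf_{t\in A}\Delta_t$, and put $g(x)=1\wedge x^{-3/2}$.

\begin{lemma}\label{lem:read}
Conditionally on the item, a reading at depth $\ell$ has the following properties.
\begin{enumerate}
\item[(i)] The probability that some $t\in A$ has $t\in J$ or $\ind{\hat S_\ell>t}\ne\ind{S>t}$ is $\lesssim g(2^\ell\Delta_A)$.
\item[(ii)] The expected cost is $\lesssim4^\ell g(2^\ell\Delta_I)$.
\item[(iii)] If $t\in I$ and $\Delta_t<2^{-\ell}$, then $t\in J$ with probability at least $1/2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Regard all $\ell+1$ estimates as drawn in advance. Write $e_k=d(\hat\theta^{(k)},\theta)$ and $j=\ell-k+1$, so that $r_k=3j2^{-k}$. Call $\theta'$ \emph{wrong at $t$} if $\ind{s(X,\theta')>t}\ne\ind{S>t}$.

(i) Let $\Delta=\Delta_A$ and $x=2^\ell\Delta$. We may assume $x\ge6$. If some $t\in A$ lies in $J$, the reading reached stage $\ell$ and $B_\ell$ contains a point that is wrong at $t$. Then $e_\ell\ge\Delta-r_\ell\ge\Delta/2$, which has probability at most $2e^{-x^2/8}$ by \eqref{eq:conc}.

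The remaining possibility is that the reading stops at a stage $k$ with $\hat\theta^{(k)}$ wrong at some $t\in A\setminus J_k$. Then all of $B_k$ is wrong at $t$, so $\theta\notin B_k$ and $e_k\ge r_k\vee\Delta$. Using $e^{-z}\le1/z$ with $z=4^k\Delta^2/4=4^{-j}x^2$, we bound the probability by
\[
\sum_{k=0}^\ell2e^{-4^k(r_k^2+\Delta^2)/4}\le\frac2{x^2}\sum_{j\ge1}4^je^{-9j^2/4}\lesssim x^{-2}.
\]

(ii) Let $\Delta=\Delta_I$ and $x=2^\ell\Delta$. The cost never exceeds $\frac434^\ell$, so assume $x\ge1$. Stage $k+1$ is reached only if $J_k\ne\emptyset$, which implies $e_k+r_k\ge\Delta$. The expected cost is thus at most
\[
1+\sum_{k<\ell}4^{k+1}\cdot2e^{-4^k\Delta^2/8}+\sum_{k<\ell}4^{k+1}\ind{r_k>\Delta/2}.
\]
The first two terms are $\lesssim\Delta^{-2}=4^\ell x^{-2}$. If $r_k>\Delta/2$, then $x<3j2^j\lesssim2^{4j/3}$, and so $4^{k+1}=4^{\ell+2-j}\lesssim4^\ell x^{-3/2}$. The last sum is at most $4/3$ times its largest term, which proves (ii).

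(iii) Some $\theta'$ that is wrong at $t$ has $d(\theta,\theta')<2^{-\ell}$. If $e_k<2j2^{-k}$ for every $k$, then every $B_k$ contains both $\theta$ and $\theta'$, so $t\in J$. This condition fails with probability at most $\sum_{j\ge1}2e^{-2j^2}<1/2$.
\end{proof}

\subsubsection{One Attempt}

\begin{lemma}\label{lem:attempt}
There are universal positive integers $K_1,K_2,K_3$ and a universal $c_0\in(0,1]$ with the following property. Suppose that $R(a)-R(b)\le3w$ and $2^{-L}\le w/K_1$. Then:
\begin{enumerate}
\item[(i)] the probability that the attempt returns an $\hat R$ with $\sup_I|\hat R-R|>w/8$ is at most $1/8$;
\item[(ii)] if $\rho(2^{-L})\le c_0w$, the attempt fails with probability at most $1/4$.
\end{enumerate}
\end{lemma}

\begin{proof}
We analyze both steps as if they were run to completion, with failure declared afterwards. This does not change the output. In this proof let $h=2^{-L}$, $\varphi_t=\E[1\wedge h/\Delta_t]$ and $\varphi_I=\E[1\wedge h/\Delta_I]$. We have $\Delta_I=\Delta_a$ when $S\le a$, and $\Delta_I=\Delta_b$ when $S>b$. Hence
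\begin{equation}\label{eq:phiI}
\varphi_I\le3w+\varphi_a+\varphi_b.
\end{equation}
We also use that, for $\Delta\in[0,1]$,
\begin{equation}\label{eq:sum}
\sum_{\ell=0}^L2^{\ell-L}g(2^\ell\Delta)\lesssim1\wedge\frac h\Delta.
\end{equation}
Indeed, the sum is at most $2$. For $\Delta>0$ it equals $(h/\Delta)\sum_\ell(x_\ell\wedge x_\ell^{-1/2})$ with $x_\ell=2^\ell\Delta$, and the last sum is bounded by two geometric series.

For an item in step 1 let $p_t=\P(t\in J)$ and $p_I=\P(J\ne\emptyset)$. We claim that, for $t\in I$,
\begin{equation}\label{eq:pilot}
(\varphi_t-h)/8\le p_t\lesssim\varphi_t,\qquad p_I\lesssim\varphi_I.
\end{equation}
The upper bounds follow from Lemma~\ref{lem:read}(i) and \eqref{eq:sum}. For the lower bound, take an item with $\Delta_t<1$ and the largest $\ell\le L$ with $\Delta_t<2^{-\ell}$. Either $\ell=L$ or $2^{\ell+1}\ge1/\Delta_t$, so this depth is chosen with probability at least $\frac14(1\wedge h/\Delta_t)$. Now apply Lemma~\ref{lem:read}(iii), and note that items with $\Delta_t=1$ contribute at most $h$ to $\varphi_t$.

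(i) Suppose first that $\varphi_t>41w/K_1$ for some $t\in I$. With $n=K_1/w$, \eqref{eq:pilot} gives $np_t\ge5$. Step 1 is passed only if at most one interval contains $t$. This has probability at most $(1+np_t)e^{1-np_t}\le6e^{-4}<1/8$.

Suppose instead that $\varphi_t\le41w/K_1$ for all $t\in I$. The expectation of $\hat R(t)$ telescopes to $\P(\hat S_L>t)$. By Lemma~\ref{lem:read}(i),
\[
|\E\hat R(t)-R(t)|\lesssim\E g(\Delta_t/h)\le\varphi_t\le41w/K_1.
\]
Fix $K_1\ge41$ so large that this bias is at most $w/16$. Then \eqref{eq:phiI} gives $\varphi_I\le5w$.

Call an item in step 2 \emph{active} if its summand is not identically zero on $I$. The probability $\pi_\ell$ that an item in group $\ell$ is active satisfies $\pi_\ell\lesssim\E g(2^\ell\Delta_I)$. For $\ell\ge1$ this follows from Lemma~\ref{lem:read}(i) at depths $\ell$ and $\ell-1$. For $\ell=0$ it holds because $g(\Delta_I)=1$.

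By symmetrization, $\E\sup_I|\hat R-\E\hat R|$ is at most twice the expected supremum of the absolute value of the sum defining $\hat R$, with an independent random sign on each item. Condition on the readings, drop the inactive items, and split the sum according to its two indicators. As $t$ varies, each part runs through partial sums of independent weighted signs, ordered by the estimated scores. Doob's $L^2$ inequality, Jensen's inequality and \eqref{eq:sum} give
\[
\E\sup_I|\hat R-\E\hat R|\le8\Big(\sum_{\ell=0}^L\frac{\pi_\ell}{n_\ell}\Big)^{1/2}\lesssim\Big(\frac{w\varphi_I}{K_2}\Big)^{1/2}\lesssim\frac w{\sqrt{K_2}}.
\]
Fix $K_2$ so that the left side is at most $w/128$. By Markov's inequality the supremum exceeds $w/16$ with probability at most $1/8$. This proves (i).

(ii) Now $\varphi_t\le c_0w$ for all $t$, so again $\varphi_I\le5w$. By Lemma~\ref{lem:read}(ii) and \eqref{eq:sum}, the expected cost of the two steps is
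\[
\lesssim\frac{K_1+K_2}w\sum_{\ell=0}^L2^{L-\ell}4^\ell\,\E g(2^\ell\Delta_I)\lesssim(K_1+K_2)4^L.
\]
Fix $K_3$ so that the cost exceeds $K_34^L$ with probability at most $1/8$.

Let $J,J'$ be the intervals of two items in step 1. Condition on a nonempty $J'$, let $u=\inf J'$, and take a sequence $t_i$ strictly decreasing to $u$. If $J$ meets $J'$ and $\inf J\le u$, then $J$ contains $u$ or all but finitely many $t_i$. By Fatou's lemma this has probability at most $2\sup_tp_t$. By symmetry and \eqref{eq:pilot},
\[
\P(J\cap J'\ne\emptyset)\le4p_I\sup_tp_t\lesssim c_0w^2.
\]
There are at most $K_1^2/w^2$ pairs. Fix $c_0$ so small that some pair intersects with probability at most $1/8$. Adding the two causes of failure proves (ii).
\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:main}}

The budget is respected by construction. Since $M_L\lesssim\log(e/\delta)+L_1-L$, the sum in step 1 of Recipe~\ref{rec:main} is $\lesssim4^{L_1}\log(e/\delta)$. If no $L_1$ exists, then $h\gtrsim1$ and hence $\rho(h)\gtrsim1$. In that case $R(\qhat)=0$ and $W=1$, and all claims hold for large enough $C$. Otherwise the maximality of $L_1$ gives $2^{-L_1}\lesssim h$, so
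\begin{equation}\label{eq:last}
\rho(2^{-L_1})\lesssim\rho(h).
\end{equation}
Let $w_L$ be the width at the start of round $L$, with $w_{L_1+1}=W$. We always have $w_L\ge2^{L_0-L}\ge K_12^{-L}$. Say that round $L$ \emph{errs} if it updates with $\sup_I|\bar R-R|>w_L/8$. Say that it \emph{stalls} if it does not update although $\rho(2^{-L})\le c_0w_L$. Let $E_L$ be the event that no round before $L$ errs, and let $E=E_{L_1+1}$.

\paragraph{The invariant.} We claim that on $E_L$ the state at the start of round $L$ satisfies
\begin{equation}\label{eq:inv}
\alpha-\tfrac32w\le R(b)\le(\alpha-\tfrac12w)_+,\qquad1\wedge(\alpha+\tfrac12w)\le R(a)\le\alpha+\tfrac32w.
\end{equation}
This holds initially. Consider an update without error, and let $w'=w/2$. If $\alpha-w'>0$, then \eqref{eq:inv} and continuity give a point of $I$ where $R=\alpha-w'$. The minimizer $b'$ therefore satisfies $|R(b')-(\alpha-w')|\le2w/8=w'/2$, as required. If $\alpha-w'\le0$, then $R(b)=0$, and the unchanged $b$ satisfies the new bounds. The argument for $a$ is symmetric. The new endpoints have $R(a')>\alpha>R(b')$, so they are not swapped. This proves \eqref{eq:inv}.

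The intervals $I$ are nested whether or not errors occur. Consequently,
\begin{equation}\label{eq:damage}
|R(\qhat)-\alpha|\le\tfrac32w_L\qquad\text{on }E_L,
\end{equation}
whatever happens in round $L$ and afterwards.

On $E_L$, Lemma~\ref{lem:attempt} applies conditionally on the past. An error requires at least $M_L/4$ attempts to return inaccurate estimates. A stall requires more than $M_L/2$ attempts to fail. By Hoeffding's inequality, each has conditional probability at most $e^{-M_L/32}\le\delta_L$. We record that
\begin{equation}\label{eq:deltas}
\sum_L\delta_L\le\sum_L2^{L_1-L}\delta_L\le\delta/12.
\end{equation}

\paragraph{Part (a).} Let $\bar w=\E[W\mathbf 1_E]$. On $E$, \eqref{eq:inv} gives $\alpha-R(\qhat)\ge\alpha\wedge(W/2)\ge\alpha W/2$. We show that this surplus pays for all errors. On $E_L$, the conditional probability of $E$ at the start of round $L$ is at least $1/2$, by \eqref{eq:deltas}. Also $w_L\le2^{L_1-L+1}W$. Thus
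\[
\E[w_L\mathbf 1_{E_L}]\le2\E[w_L\mathbf 1_E]\le2^{L_1-L+2}\,\bar w.
\]
Splitting according to the first round that errs, and using \eqref{eq:damage} and \eqref{eq:deltas}, we obtain
\[
\E R(\qhat)-\alpha\le-\frac\alpha2\bar w+\frac32\sum_L\delta_L\,\E[w_L\mathbf 1_{E_L}]\le\frac{\delta-\alpha}2\,\bar w\le0.
\]

\paragraph{Parts (b) and (c).} Let $C_0=2^{L_0}\vee(2/c_0)$. We claim that $w_L\le C_0\rho(2^{-L})$ if no round before $L$ errs or stalls. This holds at $L_0$ because $\rho(2^{-L_0})\ge2^{-L_0}$. For the inductive step recall that $\rho(2^{-L})\le2\rho(2^{-L-1})$. An update halves $w_L$ and so preserves the claim. If there is neither an update nor a stall, then $w_{L+1}=w_L<\rho(2^{-L})/c_0\le C_0\rho(2^{-L-1})$.

With probability at least $1-2\sum_L\delta_L\ge1-\delta$, no round errs or stalls. On that event \eqref{eq:inv}, the claim and \eqref{eq:last} give (b). The first error or stall occurs in round $L$ with probability at most $2\delta_L$. When it does, \eqref{eq:damage} bounds the coverage error by $\frac32C_02^{L_1-L}\rho(2^{-L_1})$. Summing with \eqref{eq:deltas} and using \eqref{eq:last} gives (c). \qed

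\subsubsection{Proof of Theorem~\ref{thm:exact}}

A \emph{$p$-coin} is a random bit with mean $p$. We use the following case of the theorem of \citet{keane}. Let $f$ be a continuous map from a closed interval inside $(0,1)$ to $(0,1)$. Then there is an algorithm that, for every $p$ in the interval, turns an almost surely finite number of independent $p$-coins into an $f(p)$-coin, without knowing $p$.

\paragraph{A slightly liberal procedure.} For $i=1,2,\dots$, run Recipe~\ref{rec:main} on fresh data with level $\alpha+3\varepsilon$, budget $2^i$ and confidence parameter $\varepsilon/(2i^2)$. Return the threshold of the first run with $\frac32W\le\varepsilon$. Call this the \emph{base procedure}.

For the analysis, imagine that all runs are performed. By the Borel--Cantelli lemma, all but finitely many satisfy Theorem~\ref{thm:main}(b). Since $\rho(h)\to0$, the base procedure stops almost surely. With probability at least $1-\varepsilon$, every run satisfies Theorem~\ref{thm:main}(b). On that event the returned threshold has risk in $[\alpha+2\varepsilon,\alpha+3\varepsilon]$, and the procedure stops no later than the first $i$ with $2^i\ge N_\varepsilon\log(2ei^2/\varepsilon)$. As $N_\varepsilon\ge\varepsilon^{-2}$, this $i$ is $\lesssim\log N_\varepsilon$, and the total cost is $\lesssim N_\varepsilon\log(\varepsilon^{-1}\log N_\varepsilon)$. For every $P$ covered by the theorem, the marginal miscoverage $\bar\alpha$ of the base procedure therefore satisfies
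\begin{equation}\label{eq:apriori}
\alpha+\varepsilon\le\bar\alpha\le\alpha+4\varepsilon.
\end{equation}

\paragraph{Approximate coins.} Fix $k\ge1$. Run the base procedure to obtain a threshold $t$, and draw a new item. After $m$ annotations of it, form the closed ball around $\hat\theta_m$ of radius $\sqrt{2\log(4^{k+1}m^2)/m}$. Stop when $\ind{s(X,\cdot)>t}$ is constant on the ball, and output that value.

Since $\rho(h)\to0$, we have $\Delta_t>0$ almost surely. The radii tend to zero, and $\hat\theta_m\to\theta$ almost surely by \eqref{eq:conc}. Hence the experiment stops almost surely. By \eqref{eq:conc} and a union bound, some ball misses $\theta$ with probability at most $4^{-k}$. The output is thus an $\alpha_k$-coin with $|\alpha_k-\bar\alpha|\le4^{-k}$. Independent repetitions give independent coins.

\paragraph{An exact coin.} Put $\alpha_0=0$ and $\eta_k=\alpha_{k+1}-\alpha_k$ for $k\ge0$. Then $|\eta_k|\le1\wedge(2\cdot4^{-k})$ and $\sum_k\eta_k=\bar\alpha$. Mixing an $\alpha_{k+1}$-coin, the complement of an $\alpha_k$-coin and a fair coin, with weights $\frac14,\frac14,\frac12$, gives a $(\frac12+\eta_k/4)$-coin. The Keane--O'Brien theorem turns such coins into a $(\frac12+2^k\eta_k/8)$-coin, since both biases lie in $[\frac14,\frac34]$ over the known range of $\eta_k$. Choosing $k$ with probability $2^{-k-1}$ now gives a coin with bias exactly
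\[
\sum_{k\ge0}2^{-k-1}\Big(\frac12+\frac{2^k\eta_k}8\Big)=\frac12+\frac{\bar\alpha}{16}.
\]
Let $\pi=8\varepsilon/\alpha\le1$ and $f(\bar\alpha)=(1-\alpha/\bar\alpha)/\pi$. On the interval \eqref{eq:apriori}, $f$ is continuous with values in $(0,\frac12]$. A second application of the theorem gives an $f(\bar\alpha)$-coin.

\paragraph{The final procedure.} With probability $\pi$, flip an $f(\bar\alpha)$-coin, and return $\qhat=\infty$ if it shows $1$. In all other cases return the output of a fresh run of the base procedure. The marginal miscoverage is $(1-\pi f(\bar\alpha))\bar\alpha=\alpha$. With probability at least $1-\pi-\varepsilon\ge1-9\varepsilon/\alpha$, the coin is not flipped and the base procedure has the accuracy and cost found above. \qed

\subsection{Regression}

For $0<h\le1$ and any random variable $\Delta\in[0,1]$, Fubini's theorem gives
\begin{equation}\label{eq:fubini}
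\E[1\wedge h/\Delta]=h+h\int_h^1\P(\Delta<v)\,v^{-2}\,dv.
\end{equation}

\begin{proof}[Proof of Corollary~\ref{cor:reg}]
For the mean, $\Delta_t\ge1\wedge|S-t|$, so $\P(\Delta_t<v)\le2Bv$ for $v\le1$. Insert this in \eqref{eq:fubini}. For the median and $v\le1$, any $\theta'$ with $d(\theta,\theta')<cv$ has $\theta'(Y-v)<\frac12<\theta'(Y+v)$, so its median is within $v$ of $Y$. Hence $\Delta_t\ge c(1\wedge|S-t|)$, which costs a factor $1/c$. The last claims follow from Theorems~\ref{thm:main} and~\ref{thm:exact}.
\end{proof}

\subsection{Classification}

\subsubsection{A Pair of Distributions}

Let the labels be $\pm1$, and take $s(x,-1)=x$ and $s(x,1)=1+x$. For a measurable $\tau:(0,1]\to[-\frac12,\frac12]$, define $P_\tau$ as follows. Draw $D\sim G$, let $\P(Y=1\mid D)=(1+\tau(D))/2$, and let $X$ be uniform on $[0,1]$ and independent of $(D,Y)$. Annotations take the values $\pm1$ with mean $YD$. The plurality label is then $Y$ and the gap is $D$.

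Let $R_\tau$ be the risk function under $P_\tau$, and suppose that $\gamma=\E\tau(D)>0$. Direct calculation gives $R_0(t)=1-t/2$ on $[0,2]$ and
\[
R_\tau=R_0+\gamma\,\big(R_0\wedge(1-R_0)\big).
\]
Consider the event $\mathcal A=\{|R_0(\qhat)-\alpha|\le\beta\gamma/4\}$. As $\gamma\le\frac12$, on $\mathcal A$ we have $R_0(\qhat)\wedge(1-R_0(\qhat))\ge7\beta/8$, and therefore $R_\tau(\qhat)-\alpha\ge5\beta\gamma/8$. It follows that
\begin{equation}\label{eq:twopoint}
\max_{P\in\{P_0,P_\tau\}}\P\big(|R(\qhat)-\alpha|>\beta\gamma/4\big)\ge\tfrac12\big(\P_0(\mathcal A^c)+\P_\tau(\mathcal A)\big).
\end{equation}

Next consider the transcript of a procedure with a finite budget, including its random seed and augmented by the value of $D$ for each item drawn. The seed and the pairs $(X,D)$ have the same law under $P_0$ and $P_\tau$. The procedure's choices are functions of the past transcript. So the posterior of an item's label depends only on its own $D$ and its own annotations. If the posterior mean is $\mu$ under $P_0$, then by Bayes' rule it is $\mu'=(\mu+\tau)/(1+\mu\tau)$ under $P_\tau$, where $\tau=\tau(D)$.

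The next annotation of this item has conditional mean $D\mu$ under $P_0$ and $D\mu'$ under $P_\tau$. These agree if $|\mu|=1$. Otherwise the Kullback--Leibler divergence is at most the $\chi^2$ divergence, which is
\[
\frac{D^2(\mu'-\mu)^2}{1-D^2\mu^2}=\frac{D^2\tau^2(1-\mu^2)^2}{(1+\mu\tau)^2(1-D^2\mu^2)}\le4D^2\tau^2.
\]
Let $D_i$ be the gap of the item that receives the $i$th annotation. By the chain rule, the divergence between the transcripts satisfies
\begin{equation}\label{eq:kl}
\mathrm{KL}(\P_\tau\,\|\,\P_0)\le4\,\E_\tau\sum_iD_i^2\tau(D_i)^2.
\end{equation}
The Bretagnolle--Huber inequality \citep[Chapter~2]{tsybakov} states that
\begin{equation}\label{eq:bh}
\P_0(\mathcal A^c)+\P_\tau(\mathcal A)\ge\tfrac12\exp\big(-\mathrm{KL}(\P_\tau\,\|\,\P_0)\big).
\end{equation}

\subsubsection{Proofs of the Lower Bounds}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Take $\tau(D)=\frac12(1\wedge h/D)$. Then $\gamma=\rho_G(h)/2$ and $4D^2\tau(D)^2\le h^2$, so the right side of \eqref{eq:kl} is at most $Nh^2$. Apply \eqref{eq:twopoint} and \eqref{eq:bh}.
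\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:minimax}]
The lower bound follows from Theorem~\ref{thm:lower} with $h=N^{-1/2}$. The upper bound follows from Theorem~\ref{thm:main}(c) with $\delta=\alpha$, the inequality $\rho(ch)\le c\rho(h)$ for $c\ge1$, and \eqref{eq:rhoG}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:fixed}]
(a) Let $\psi$ be the constant function $1$ minus its projection in $L^2(G)$ onto the odd polynomials of degree at most $m$. It is a nonzero polynomial and $G$ has infinite support, so $\E\psi(D)=\E\psi(D)^2>0$. Take $\tau=\psi/(2\sup_{[0,1]}|\psi|)$.

Fix annotations $z_1,\dots,z_m$ and put $F(u)=\prod_i(1+z_iu)/2$. The probabilities of this sequence under $P_\tau$ and $P_0$ differ by $\frac12\E[\tau(D)(F(D)-F(-D))]$. This is zero, because $F(u)-F(-u)$ is an odd polynomial of degree at most $m$. The procedure does not see $D$, so $\qhat$ has the same law under both distributions. The right side of \eqref{eq:twopoint} is then $1/2$, and we take $c(G,m)=\gamma/4$.

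(b) Take $\tau(D)=\frac12\ind{D\le u}$ with $u=N^{-1/3}$, so that $\gamma=u/2$. The allocation depends only on the features and the seed, which are independent of the gaps. The right side of \eqref{eq:kl} is therefore at most $Nu^3/3=1/3$. Apply \eqref{eq:twopoint} and \eqref{eq:bh}, noting that $e^{-1/3}/4>1/6$.
\end{proof}

\subsection{Risk Control}

\begin{proof}[Proof of Corollary~\ref{cor:risk}]
The score is finite. By monotonicity and right-continuity, it exceeds $\lambda$ exactly when $\mathcal L_\lambda(X,y)>U$. Integrating over $U$ gives $R(\lambda)=\E\mathcal L_\lambda(X,Y)$. If $\Delta_\lambda<v\le1$, then $U$ lies between the infimum and the supremum of $\mathcal L_\lambda(X,y(\theta'))$ over $d(\theta,\theta')<v$. Thus $\P(\Delta_\lambda<v)\le\omega(v)$, and \eqref{eq:fubini} gives the bound on $\rho$. Since $\omega\le1$, this bound tends to zero with $h$ when $\omega(v)\to0$. Theorems~\ref{thm:main} and~\ref{thm:exact} complete the proof.
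\end{proof}

\begin{thebibliography}{99}\small

\bibitem[Angelopoulos et~al.(2024)]{angelopoulos}
A.~N. Angelopoulos, S.~Bates, A.~Fisch, L.~Lei, and T.~Schuster. Conformal risk control. In \emph{International Conference on Learning Representations}, 2024.

\bibitem[Bates et~al.(2021)]{bates}
S.~Bates, A.~N. Angelopoulos, L.~Lei, J.~Malik, and M.~I. Jordan. Distribution-free, risk-controlling prediction sets. \emph{Journal of the ACM}, 68(6), 2021.

\bibitem[Bortolotti et~al.(2025)]{bortolotti}
T.~Bortolotti, Y.~X.~R. Wang, X.~Tong, A.~Menafoglio, S.~Vantini, and M.~Sesia. Noise-adaptive conformal classification with marginal coverage. Preprint, 2025.

\bibitem[Broadie et~al.(2011)]{broadie}
M.~Broadie, Y.~Du, and C.~C. Moallemi. Efficient risk estimation via nested sequential simulation. \emph{Management Science}, 57(6), 2011.

\bibitem[Clarkson et~al.(2024)]{clarkson}
J.~Clarkson, W.~Xu, M.~Cucuringu, and G.~Reinert. Split conformal prediction under data contamination. In \emph{Conformal and Probabilistic Prediction with Applications}, 2024.

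\bibitem[Cr\'epey et~al.(2024)]{crepey}
S.~Cr\'epey, N.~Frikha, A.~Louzi, and J.~Spence. Adaptive multilevel stochastic approximation of the value-at-risk. arXiv:2408.06531, 2024.

\bibitem[Einbinder et~al.(2024)]{einbinder}
B.-S. Einbinder, S.~Feldman, S.~Bates, A.~N. Angelopoulos, A.~Gendler, and Y.~Romano. Label noise robustness of conformal prediction. \emph{Journal of Machine Learning Research}, 25, 2024. arXiv:2209.14295.

\bibitem[Giles and Haji-Ali(2019)]{giles}
M.~B. Giles and A.-L. Haji-Ali. Multilevel nested simulation for efficient risk estimation. \emph{SIAM/ASA Journal on Uncertainty Quantification}, 7(2), 2019. arXiv:1802.05016.

\bibitem[Keane and O'Brien(1994)]{keane}
M.~S. Keane and G.~L. O'Brien. A Bernoulli factory. \emph{ACM Transactions on Modeling and Computer Simulation}, 4(2), 1994.

\bibitem[Khetan and Oh(2016)]{khetan}
A.~Khetan and S.~Oh. Achieving budget-optimality with adaptive schemes in crowdsourcing. In \emph{Advances in Neural Information Processing Systems}, 2016.

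\bibitem[Lee and Valiant(2021)]{lee}
J.~C.~H. Lee and P.~Valiant. Uncertainty about uncertainty: Optimal adaptive algorithms for estimating mixtures of unknown coins. In \emph{ACM-SIAM Symposium on Discrete Algorithms}, 2021.

\bibitem[Massart(1990)]{massart}
P.~Massart. The tight constant in the Dvoretzky--Kiefer--Wolfowitz inequality. \emph{Annals of Probability}, 18(3), 1990.

\bibitem[Penso(2026)]{penso}
C.~Penso. Confidence calibration of deep learning systems. arXiv:2608.12100, 2026.

\bibitem[Romano et~al.(2019)]{romano}
Y.~Romano, E.~Patterson, and E.~Cand\`es. Conformalized quantile regression. In \emph{Advances in Neural Information Processing Systems}, 2019.

\bibitem[Sesia et~al.(2023)]{sesia}
M.~Sesia, Y.~X.~R. Wang, and X.~Tong. Adaptive conformal classification with noisy labels. arXiv:2309.05092, 2023.

\bibitem[Stutz et~al.(2023)]{stutz}
D.~Stutz, A.~G. Roy, T.~Matejovicova, P.~Strachan, A.~T. Cemgil, and A.~Doucet. Conformal prediction under ambiguous ground truth. arXiv:2307.09302, 2023.

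\bibitem[Tsybakov(2009)]{tsybakov}
A.~B. Tsybakov. \emph{Introduction to Nonparametric Estimation}. Springer, 2009.

\bibitem[Vovk et~al.(2005)]{vovk}
V.~Vovk, A.~Gammerman, and G.~Shafer. \emph{Algorithmic Learning in a Random World}. Springer, 2005.

\bibitem[Wang et~al.(2022)]{wang}
Y.~Wang, T.~Z. Baharav, Y.~Han, J.~Jiao, and D.~Tse. Beyond the best: Estimating distribution functionals in infinite-armed bandits. In \emph{Advances in Neural Information Processing Systems}, 2022. arXiv:2211.01743.

\bibitem[Zheng et~al.(2026)]{zheng}
M.~Zheng, W.~Zhou, and S.~Zhu. Conformal inference for latent variables. arXiv:2608.03607, 2026.

\end{thebibliography}
\end{document}
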